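# Ordering Graph Neural Fractional Dynamics by Robustness: An Exact Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural fractional-order differential equation (FDE) models have been observed to resist attacks better as their order $\beta$ decreases. The existing explanation concerns a Grönwall upper bound and depends on the unit of time. We instead study the exact worst-case gains, over all inputs and layer-dependent biases, of an arbitrary Lipschitz model. We prove that at matched effective depth these gains are nondecreasing in $\beta$. The optimal constant $\Lambda_\beta$ that can replace the Lipschitz constant in the Grönwall bound decreases strictly when the order is lowered, unless it is zero or a real eigenvalue of an averaged Jacobian. As $\beta\to0$, $1/\Lambda_\beta$ converges to the blow-up time of the Riccati flow $Q'=Q^2$ run with continual convexification. As applications, we compute the exact critical order of a fractional GraphCON model on every graph, and construct a model with stable Jacobians that no order makes robust.

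## 1 Introduction

Graph neural networks can be misled by small changes to node features or edges. Continuous-depth models such as GRAND (Chamberlain et al. 2021) and GraphCON (Rusch et al. 2022) turn this vulnerability into a question of dynamical stability. The FROND framework (Kang et al. 2024b) gives these models memory through a Caputo derivative:
$$D_t^\beta X(t)=\mathcal F(W,X(t)),\qquad 0<\beta\le1. \tag{1}$$
Here $W$ is the adjacency matrix and $X(T)$ is the output.

Kang et al. (2024a) found that accuracy under attack improves as $\beta$ decreases, and attributed this to memory. Their analysis bounds the effect of a perturbation of size $\varepsilon$ by $c\,\varepsilon E_\beta(LT^\beta)$, where $L$ is a Lipschitz constant and $E_\beta$ is the Mittag-Leffler function. They show that $E_\beta(LT^\beta)$ increases with $\beta\in[\epsilon,1]$ when $L<1$ and $T$ is large.

The underlying question remains open, because comparing two upper bounds does not compare two models. Moreover, the bound grows like $\exp(L^{1/\beta}T)$. Its ordering therefore reverses for $L>1$, although multiplying $\mathcal F$ by a constant only changes the unit of time. *Does memory itself improve robustness? If so, when is the improvement strict, and how far can it go?*

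Our contributions are as follows.

- We order the exact worst-case gains by $\beta$, for every Lipschitz model and every norm.
- We characterize when a lower order strictly improves the optimal growth constant.
- We determine the limit of that constant as $\beta\to0$.
- We find the exact critical order of a nonlinear F-GraphCON model, and show that eigenvalue tests can fail at every order.

## 2 Related Work

### 2.1 Subordination

For a fixed linear operator, a lower-order solution is an average of higher-order solutions (Bazhlekova 2000). Khor and Li (2026) treat more general pairs of memory kernels, and Kostić, Mangi and Uzelac Bujišić (2026) give two-sided bounds on transient growth. These works concern constant operators, whereas linearizing a nonlinear model produces time-varying matrices that need not commute.

For such coefficients, Kolokoltsov (2017) represents fractional solutions as averages of time-ordered exponentials. Our Theorem 1 rests on a version of his formula in which the reference equation is also fractional. Theorems 2 and 3 need different arguments, and we know of no earlier counterparts.

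### 2.2 Stability of Nonlinear and Switched FDEs

Matignon (1996) gives the eigenvalue test for constant matrices. HosseinNia, Tejado and Vinagre (2012) propose matrix-inequality tests for switched FDEs. Gallegos and Duarte-Mermoud (2019) use Lyapunov functions to transfer stability from order one to fractional orders.

Our proof of Theorem 2 adapts extremal norms (Barabanov 1988) to the Volterra state space of Miller and Sell (1970), which Doan and Kloeden (2019) applied to Caputo equations. Our proof of Theorem 3 uses the scale separation of reiterated homogenization (Bensoussan, Lions and Papanicolaou 1978).

## 3 Preliminaries

### 3.1 Notation

We flatten the features into $X\in\mathbb R^n$ and fix any norm $|\cdot|$, with induced operator norm $\|\cdot\|$. We assume that $F=\mathcal F(W,\cdot)$ is globally Lipschitz with constant $L>0$.

Let $\mathcal A$ be the closed convex hull of the Jacobians of $F$ at its points of differentiability. A *signal* is a Borel function of time with values in $\mathcal A$. Let $\rho$ be the largest nonnegative real eigenvalue of any matrix in $\mathcal A$, with $\rho=0$ if there is none.

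### 3.2 Exact Gains

We allow a bounded measurable bias $b$, so that the model is $D_t^\beta X=F(X)+b(t)$. As usual, this means
$$X=X_0+g_\beta*(F(X)+b),\qquad g_\beta(t)=t^{\beta-1}/\Gamma(\beta). \tag{2}$$

**Definition 1.** The *gains* $G_\beta(T)$ and $H_\beta(T)$ are the smallest constants such that any two solutions of (2) satisfy
$$|X(T)-\tilde X(T)|\le G_\beta(T)\,|X_0-\tilde X_0|+H_\beta(T)\,\|b-\tilde b\|_\infty .$$

Thus $G_\beta$ controls feature attacks. A topology attack that changes the vector field by at most $\varepsilon$ acts as a bias of size at most $\varepsilon$, so it moves the output by at most $\varepsilon H_\beta(T)$.

**Definition 2.** The *growth rate* and the *effective Lipschitz constant* are
$$\lambda_\beta=\limsup_{T\to\infty}\frac{\log^+H_\beta(T)}{T},\qquad \Lambda_\beta=\lambda_\beta^{\,\beta}.$$
The model is *depth-robust* if $\sup_TH_\beta(T)<\infty$, and *exponentially sensitive* if $\Lambda_\beta>0$.

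Equivalently, $\Lambda_\beta$ is the infimum of the constants $L'>0$ for which $H_\beta(T)=O(E_\beta(L'T^\beta))$. Appendix A shows that $G_\beta$ has the same growth rate, and that
$$G_\beta\le1+LH_\beta,\qquad \rho\le\Lambda_\beta\le L. \tag{3}$$

To compare orders independently of the unit of time, let $\mathbf e$ be a standard exponential random variable. The gains at *effective depth* $h$ are
$$\bar G_\beta(h)=\mathbb E\,G_\beta(h^{1/\beta}\mathbf e),\qquad \bar H_\beta(h)=\mathbb E\,H_\beta(h^{1/\beta}\mathbf e).$$
This normalization matches the amount of propagation. Indeed, if $F(X)=AX$, $b=0$ and $h\|A\|<1$, the mean output at time $h^{1/\beta}\mathbf e$ is $(I-hA)^{-1}X_0$ for every $\beta$.

### 3.3 Subordinators

A subordinator $S$ is a nondecreasing Lévy process, possibly sent to $+\infty$ at an exponential killing time. Its exponent $f$ is defined by $\mathbb Ee^{-zS_u}=e^{-uf(z)}$. We write $\theta_T=\inf\{u:S_u>T\}$.

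The $\gamma$-stable subordinator, $0<\gamma<1$, has $f(z)=z^\gamma$. For $u>0$, its value $S_u$ has a density that is positive on $(0,\infty)$.

## 4 Methodology

Three theorems describe how robustness depends on the order.

- Theorem 1 compares any two orders.
- Theorem 2 identifies the case of equality.
- Theorem 3 identifies the best growth constant that memory can approach.

All proofs are in the supplementary material.

### 4.1 Robustness Is Monotone in the Order

**Theorem 1.** *Let $0<\alpha<\beta\le1$, and let $\theta_T$ be the passage time of the $(\alpha/\beta)$-stable subordinator. For every $T>0$,*
$$G_\alpha(T)\le\mathbb E\,G_\beta(\theta_T),\qquad H_\alpha(T)\le\mathbb E\,H_\beta(\theta_T).$$
*Consequently, for every $h>0$, each of*
$$\bar G_\beta(h),\quad \bar H_\beta(h),\quad \sup_TG_\beta(T),\quad \sup_TH_\beta(T),\quad \Lambda_\beta$$
*is nondecreasing in $\beta\in(0,1]$.*

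**Remark 1.** A bound on either gain that holds at all depths passes to every lower order with the same constant. If $L\le1$, the rate $\lambda_\beta=\Lambda_\beta^{1/\beta}$ is also nondecreasing. This covers the regime of Kang et al. (2024a), with the true rate in place of a bound. In general some matching of depths is necessary, as $F(X)=2X$ shows.

**Corollary 1.**

*(a) If $\kappa>\Lambda_\beta$, the damped field $F(X)-\kappa X$ is depth-robust at order $\beta$.*

*(b) For all but countably many $\kappa\in\mathbb R$, the field $F(X)-\kappa X$ has a critical order $\beta_c\in[0,1]$. It is depth-robust for $\beta<\beta_c$ and exponentially sensitive for $\beta>\beta_c$.*

### 4.2 When the Improvement Is Strict

**Theorem 2.** *Let $0<\alpha<\beta\le1$. Then $\Lambda_\alpha=\Lambda_\beta$ if and only if $\Lambda_\beta=\rho$.*

**Remark 2.** A real eigenvalue is thus the only source of exponential growth that is unaffected by a decrease in the order. No irreducibility or genericity assumption is needed.

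If all Jacobians are symmetric, as in gradient-flow models, the Euclidean energy estimate gives $\Lambda_1\le\rho$. Then $\Lambda_\beta=\rho$ at every order, and memory does not improve the growth constant.

### 4.3 The Limit of Long Memory

The solution of $Q'=Q^2$ started at $Q$ is $R_\eta(Q)=Q(I-\eta Q)^{-1}$, up to its first singularity.

**Definition 3.** Let $(\mathcal Q_h)_{h\ge0}$ be the smallest family of *convex* sets of matrices with the following two properties:

- $\mathcal A\subset\mathcal Q_0$.
- If $Q\in\mathcal Q_h$ and the flow from $Q$ exists on $[0,\eta]$, then $R_\eta(Q)\in\mathcal Q_{h+\eta}$.

Its *blow-up time* is $h_*=\sup\{h:\ \bigcup_{h'\le h}\mathcal Q_{h'}\text{ is bounded}\}$.

**Theorem 3.** *With the convention $1/\infty=0$,*
$$\lim_{\beta\downarrow0}\Lambda_\beta=\inf_{0<\beta\le1}\Lambda_\beta=\frac1{h_*}.$$

**Remark 3.** Without convexification, the blow-up time would be $1/\rho$. That is also the value suggested by the formal limit of (2), the implicit layer $X=X_0+h(F(X)+b)$. However, distinct effective depths $h$ correspond to time scales $h^{1/\beta}$ that separate as $\beta\to0$. A bias can oscillate on each of these scales, and each oscillation forms a new convex combination. Proposition 2 shows that this can change the answer.

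## 5 Case Studies

### 5.1 The Critical Order of F-GraphCON

Let $\hat W$ be symmetric and positive definite with spectral norm one. Every undirected graph provides such a matrix, namely $\frac12\big(I+\tilde D^{-1/2}(W+I)\tilde D^{-1/2}\big)$, where $\tilde D$ is the degree matrix of $W+I$.

Suppose that each node has at least two features. Let $\sigma$ project each node's feature vector onto the Euclidean unit ball. For $c,\omega>0$ and $a\ge0$, consider
$$D_t^\beta X=Y,\qquad D_t^\beta Y=\sigma(-\omega\hat WX)-cX-aY. \tag{4}$$

**Proposition 1.** *Put $p(s)=s^2+as+c+\omega/2$. On every graph, the growth rate of (4) is*
$$\lambda_\beta=\max\Big(\{0\}\cup\{\operatorname{Re}z:\ \operatorname{Re}z>0,\ |p(z^\beta)|\le\omega/2\}\Big).$$
*For $a=0$, the model is depth-robust below, and exponentially sensitive above, the order*
$$\beta_c=1-\frac1\pi\arcsin\frac{\omega}{\omega+2c}.$$

Every matrix in $\mathcal A$ has nonzero eigenvalues in the closed left half-plane, so Matignon's test accepts every $\beta<1$. In fact, when $a=0$, the orders that are depth-robust for all weights $\omega$ are exactly $\beta\le1/2$.

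### 5.2 A Model That No Order Makes Robust

**Proposition 2.** *For every $\delta>0$ there is a smooth Lipschitz field on $\mathbb R^6$ such that all eigenvalues of all matrices in $\mathcal A$ lie within $\delta$ of $-1/4$, yet $\Lambda_\beta>1/19$ for every $\beta\in(0,1]$.*

## 6 Conclusion

At matched effective depth, lowering the fractional order never increases worst-case sensitivity. It strictly lowers the effective Lipschitz constant whenever that constant exceeds $\rho$, and a convexified Riccati flow gives the limiting value.

These results concern the worst case over inputs and biases. They bound the sensitivity of each individual trajectory, but they do not order individual trajectories or the accuracies of separately trained networks. We leave open whether the exceptional set in Corollary 1(b) can be removed.

---

# Supplementary Material

1. Appendix A reduces the gains to linear equations and develops two tools.
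2. Appendices B, C and D prove Theorems 1, 2 and 3.
3. Appendix E proves the two propositions.

## A Auxiliary Results

### A.1 Linearization

For a signal $A$ and a locally integrable kernel $k\ge0$, consider
$$\xi=\xi_0+k*(A\xi+w). \tag{5}$$
Write $s_j=r_1+\dots+r_j$. Picard iteration gives the absolutely convergent series
$$\xi(T)=\xi_0+\sum_{m\ge1}\int_{s_m\le T}A(T-s_1)\cdots A(T-s_{m-1})\,(A\xi_0+w)(T-s_m)\prod_{j=1}^mk(r_j)\,dr_j. \tag{6}$$
The next lemma adapts a standard fact about incremental gains.

**Lemma 1.** *Take $k=g_\beta$. Then $G_\beta(T)$ is the supremum of $|\xi(T)|$ over all signals, with $|\xi_0|\le1$ and $w=0$. Likewise, $H_\beta(T)$ is the supremum with $\xi_0=0$ and $\|w\|_\infty\le1$.*

*Proof.* Let $X,\tilde X$ solve (2), and let $F_j\to F$ be mollifications. Their Jacobians lie in $\mathcal A$. Any weak\* limit $A$ of the signals $\int_0^1DF_j(\tilde X+s(X-\tilde X))\,ds$ satisfies $F(X)-F(\tilde X)=A(X-\tilde X)$. Hence $X-\tilde X$ solves (5), which gives the upper bounds.

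Conversely, step signals whose values are Jacobians $DF(p_i)$ are weak\* dense among signals. Each term of (6) is weak\* continuous in $A$, and the series converges uniformly in $A$. It therefore suffices to realize such step signals.

Choose a smooth path $P$ that equals $p_i$ on the $i$th step, outside a set of times of measure $\delta$. It solves (2) with $b=D_t^\beta P-F(P)$. Perturb its data by $\epsilon(\xi_0,w)$, and write the new solution as $P+\epsilon\xi^\epsilon$. Then $\xi^\epsilon$ is bounded independently of $\epsilon$ and $\delta$. It solves (5) with an extra forcing that is uniformly bounded and, outside the exceptional set, tends to zero with $\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$. ∎

Delaying the forcing shows that $H_\beta$ is nondecreasing in $T$. Put $h_\beta=1/\Lambda_\beta$. It follows that
$$\bar H_\beta(h)<\infty\ \text{ for }h<h_\beta,\qquad \bar H_\beta(h)=\infty\ \text{ for }h>h_\beta. \tag{7}$$
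Formula (6) gives $G_\beta\le1+LH_\beta$ and $\Lambda_\beta\le L$. If $\rho>0$, a constant signal gives $G_\beta(T)\ge E_\beta(\rho T^\beta)$. This proves (3).

### A.2 A State Space for the Memory

Let $\mathcal X=C([0,\infty],\mathbb R^n)$, a separable Banach space under the supremum norm. For $f\in\mathcal X$ and a signal $B$, solve $\xi=f+g_\beta*(B\xi)$ and define
$$U_B(v)f=f(v+\cdot)+C_B(v)f,\qquad (C_B(v)f)(r)=\int_0^vg_\beta(u+r)(B\xi)(v-u)\,du. \tag{8}$$
Then $(U_B(v)f)(0)=\xi(v)$ and $U_B(v+t)=U_{B(v+\cdot)}(t)\,U_B(v)$.

The state $U_B(v)f$ is continuous in $v$. For fixed $v$, it is jointly continuous in $f$ and the signal $B\in L^1(0,v)$, by Grönwall's inequality. The map $r\mapsto g_\beta(\cdot+r)$ is continuous from $[0,\infty]$ to $L^1(0,v)$. Hence, by Arzelà–Ascoli, the set
$$\mathcal C_v=\{C_B(v)f:\ B\text{ a signal},\ \|f\|\le1\}$$
is precompact.

**Lemma 2.** *The functions $G_\beta$, $H_\beta$ and $\Xi(t)=\sup_B\|U_B(t)\|$ have the same growth rate $\lambda_\beta$.*

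*Proof.* We have $G_\beta\le1+LH_\beta$. Taking $f=g_\beta*w$ on $[0,T]$, extended by a constant, gives $H_\beta(T)\le\Xi(T)T^\beta/\Gamma(1+\beta)$. It remains to show that $G_\beta(t)=O(e^{\mu t})$, with $\mu>0$, implies $\Xi(t)=O(e^{\mu t})$.

Let $Z$ be the subspace of those $f$ with $\sup_B\|U_B(t)f\|=O(e^{\mu t})$. It is invariant and contains the constants. So it contains $C_{A_0}(v)x$ for every constant signal $A_0$ and every $x\in\mathbb R^n$.

Let $\ell\in\mathcal X^*$ annihilate $Z$. View $\ell$ as a row-vector measure, and put $\chi(u)=\int g_\beta(u+r)\,\ell(dr)$. Then $\ell(C_B(v)f)=(\chi*(B\xi))(v)$. With $B=A_0$ and $f=x$, the Laplace transform gives
$$\hat\chi(z)A_0\,z^{\beta-1}(z^\beta-A_0)^{-1}x=0$$
for all large $z$ and all $x$. Thus $\chi A_0=0$ for every $A_0\in\mathcal A$, and $\ell$ annihilates $\mathcal C_v$. By Hahn–Banach, $\mathcal C_v\subset\overline Z$.

Fix $v$ with $e^{\mu v}>2$, and cover $\mathcal C_v$ by finitely many unit balls centered in $Z$. By (8), $\Xi(t+v)\le2\,\Xi(t)+Ce^{\mu t}$. Iteration gives the claim. ∎

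### A.3 Weighted Resolvents

Put $\tau_h=h^{1/\beta}$. On $L^\infty(\mathbb R,\mathbb R^n)$, let $K_h$ be convolution with $g_\beta(r)e^{-r/\tau_h}1_{r>0}$, and let $K_0=0$. This kernel has mass $h$ and first moment $\beta h\tau_h$. It increases with $h$, so $\|K_h-K_{h'}\|=|h-h'|$.

**Lemma 3.** *For $h<h_\beta$ and every signal $A$ on $\mathbb R$, the operator $I-K_hA$ is invertible. Put*
$$\mathbf Q_h=A(I-K_hA)^{-1},\qquad N_\beta(h)=\sup_A\|\mathbf Q_h\|.$$
*Then $N_\beta$ is continuous on $[0,h_\beta)$ and $N_\beta(h)\le L(1+L\bar H_\beta(h))$. If $h_\beta<\infty$, then $N_\beta(h)\to\infty$ as $h\uparrow h_\beta$.*

*Proof.* Let $\mu=1/\tau_h$. For bounded $w$ vanishing near $-\infty$, let $y$ be the causal solution of $y=K_h(Ay+w)$. Then $e^{\mu t}y(t)$ solves (5) with $\xi_0=0$ and forcing
$$e^{\mu s}w(s)=\int\mu e^{\mu a}1_{s\ge a}\,w(s)\,da.$$
Superposition gives $\|y\|_\infty\le\bar H_\beta(h)\|w\|_\infty$. Truncation and a weak\* limit give a solution with the same bound for every bounded $w$.

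Taking $w=Af$ shows that every $f$ has a preimage $f+y$ under $I-K_hA$ of norm at most $(1+L\bar H_\beta(h))\|f\|_\infty$. This bounds the inverse whenever it exists. Neumann series therefore propagate the existence of a causal inverse from $h=0$ to all $h<h_\beta$.

Continuity follows from the resolvent identity
$$\mathbf Q_{h+\eta}=\mathbf Q_h+\mathbf Q_hJ\mathbf Q_{h+\eta},\qquad J=K_{h+\eta}-K_h. \tag{9}$$
Finally, suppose that $\eta N_\beta(h)<1$. Then $I-K_{h+\eta}A=(I-J\mathbf Q_h)(I-K_hA)$ has a causal inverse bounded uniformly in $A$. This gives $H_\beta(T)=O(e^{T/\tau_{h+\eta}})$, so $h+\eta\le h_\beta$. Hence $N_\beta(h)\ge1/(h_\beta-h)$. ∎

## B Proof of Theorem 1 and Corollary 1

**Time change.** Let $S$ be a subordinator with exponent $f$, and suppose that the kernel $k$ has Laplace transform $f^{-\beta}$. Comparing Laplace transforms gives
$$k(r)\,dr=\int_0^\infty g_\beta(u)\,\mathbb P(S_u\in dr)\,du. \tag{10}$$
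Substitute (10) for every factor $k$ in (6). Since $S$ has independent stationary increments, $s_j$ is replaced by $S_{u_1+\dots+u_j}$. Up to a null set, the constraint $s_m\le T$ becomes $u_1+\dots+u_m\le\theta_T$. Absolute convergence justifies Fubini's theorem, and we obtain
$$\xi(T)=\mathbb E\,\xi^S(\theta_T). \tag{11}$$
Here $\xi^S$ solves (5) on $[0,\theta_T]$ with kernel $g_\beta$ and initial value $\xi_0$. Its signal and forcing at time $t$ are $A(T-S_{\theta_T-t})$ and $w(T-S_{\theta_T-t})$. These are admissible for each path of $S$, so Lemma 1 gives
$$|\xi(T)|\le\mathbb E\,G_\beta(\theta_T)\,|\xi_0|+\mathbb E\,H_\beta(\theta_T)\,\sup|w|. \tag{12}$$

**Theorem 1.** Take $f(z)=z^{\alpha/\beta}$, so that $k=g_\alpha$. Then (12) gives both inequalities, and hence the monotonicity of the suprema.

If $T=h^{1/\alpha}\mathbf e$ is independent of $S$, then
$$\mathbb P(\theta_T>u)=\mathbb E\exp(-S_u/h^{1/\alpha})=\exp(-u/h^{1/\beta}).$$
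Thus $\bar G_\alpha(h)\le\bar G_\beta(h)$ and $\bar H_\alpha(h)\le\bar H_\beta(h)$. By (7), $\Lambda_\alpha\le\Lambda_\beta$. ∎

**Corollary 1.** The order-$\beta$ equation with coefficient $A-\kappa I$ and $\xi_0=0$ is equation (5) with $\hat k=(z^\beta+\kappa)^{-1}$. For $\kappa>0$, the function $f=(z^\beta+\kappa)^{1/\beta}$ is positive on $(0,\infty)$ and maps the upper half-plane holomorphically into itself. It is therefore a complete Bernstein function (Schilling, Song and Vondraček 2012, Theorem 6.2). In particular, it is the exponent of a subordinator killed at rate $f(0)=\kappa^{1/\beta}$.

The passage time is at most the killing time. So (12) bounds the damped gain by $\bar H_\beta(1/\kappa)$, and (7) proves (a).

For (b), Theorem 1 shows that the depth-robust orders form an initial interval and the exponentially sensitive orders form a final interval. Let $I_\kappa$ be the interval of remaining orders. Applying (a) to $F(X)-\kappa X$ gives $I_\kappa\cap I_{\kappa'}=\emptyset$ for $\kappa'>\kappa$. Only countably many disjoint intervals can have positive length. ∎

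## C Proof of Theorem 2

If $\Lambda_\beta=\rho$, equality follows from (3) and Theorem 1. Conversely, suppose that $\Lambda_\alpha=\Lambda_\beta=\Lambda$. By (3), we may assume $\Lambda>0$, and it suffices to show that $\Lambda$ is an eigenvalue of a matrix in $\mathcal A$.

Put $\lambda=\Lambda^{1/\beta}$ and $\nu=\Lambda^{1/\alpha}$. Let $S$ be the $(\alpha/\beta)$-stable subordinator, so that $\mathbb Ee^{-\nu S_v}=e^{-\lambda v}$. The operators $U_B$ below always have order $\beta$.

**Step 1: Extremal solutions of order $\alpha$.** Let $\mathcal E$ be the set of pairs $(A,x)$, where $A$ is a signal on $\mathbb R$ and
$$x(t)=\int_0^\infty g_\alpha(s)(Ax)(t-s)\,ds,\qquad |x(t)|\le e^{\nu t}\qquad(t\in\mathbb R).$$
Equivalently, $y=e^{-\nu t}x$ satisfies $y=KAy$ and $\|y\|_\infty\le1$, where $K$ is the operator $K_{1/\Lambda}$ of order $\alpha$. The operator $K$ maps bounded sets to equicontinuous sets. So $\mathcal E$ is sequentially compact under weak\* convergence of $A$ and locally uniform convergence of $x$.

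Some pair in $\mathcal E$ has $x(0)\ne0$. Indeed, Lemma 3 gives $A_j$ and $y_j$ with $\|y_j\|_\infty=1$ and $\|y_j-KA_jy_j\|_\infty\to0$. Translate them so that $|(KA_jy_j)(0)|\ge1/2$, and pass to a limit.

**Step 2: Lifting to order $\beta$.** For $(A,x)\in\mathcal E$, define
$$Y_t(r)=\int_0^\infty g_\beta(u+r)\,\mathbb E\,(Ax)(t-S_u)\,du=\int_0^\infty\psi_r(s)(Ax)(t-s)\,ds,$$
where $\psi_r(s)\,ds=\int g_\beta(u+r)\,\mathbb P(S_u\in ds)\,du$. By (10), $Y_t(0)=x(t)$. Also,
$$\int e^{-\nu s}|\psi_r-\psi_{r'}|\,ds\le\int e^{-\lambda u}|g_\beta(u+r)-g_\beta(u+r')|\,du.$$
So $r\mapsto e^{-\nu s}\psi_r$ is continuous from $[0,\infty]$ into $L^1$, and its range is compact. Consequently $Y_t\in\mathcal X$, and $Y_t$ depends continuously on $t$ and on $(A,x)$. Moreover, $e^{-\nu t}Y_t$ is the state $Y_0$ of a translated pair in $\mathcal E$.

We claim that
$$Y_t=\mathbb E\big[U_{B^{t,v}}(v)\,Y_{t-S_v}\big],\qquad B^{t,v}(s)=A(t-S_{v-s}). \tag{13}$$
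Let $\Delta(t,v)$ be the right side minus the left side. Independence of increments gives
$$\mathbb E\,Y_{t-S_v}(v+r)=\int_v^\infty g_\beta(u+r)\,\mathbb E\,(Ax)(t-S_u)\,du.$$
On $[0,v-u]$, the random solution underlying (13) is built by the same rule from the starting point $t-S_u$ and the path $S_{u+\cdot}-S_u$. Hence (8) and the Markov property give
$$\Delta(t,v)(r)=\int_0^vg_\beta(u+r)\,\mathbb E\big[A(t-S_u)\,\Delta(t-S_u,v-u)(0)\big]\,du.$$
The function $\Delta$ is bounded when $t$ and $v$ are bounded above. Iterating this identity therefore gives $\Delta=0$.

**Step 3: An extremal seminorm.** Let $\mathcal W\subset\mathcal X$ be the smallest closed subspace that contains all these states $Y_0$ and is invariant under all $U_B(v)$. It is nonzero by Step 1. For $\mu_j\downarrow\lambda$, put
$$V_j(f)=\sup_{B,\ v\ge0}e^{-\mu_jv}\|U_B(v)f\|,\qquad m_j=\sup_{f\in\mathcal W,\ \|f\|\le1}V_j(f).$$
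Lemma 2 gives $1\le m_j<\infty$. By separability, a subsequence of $V_j/m_j$ converges pointwise on $\mathcal W$ to a seminorm $V\le\|\cdot\|$. It satisfies
$$V(U_B(v)f)\le e^{\lambda v}V(f). \tag{14}$$

We show that $V\ne0$. This is clear if the nondecreasing sequence $m_j$ is bounded, so assume $m_j\to\infty$. Fix $v_0$ with $e^{-\lambda v_0}\le1/16$. Choose $f_j$ in the unit ball of $\mathcal W$, together with $B_j$ and $v_j$, such that
$$e^{-\mu_jv_j}\|U_{B_j}(v_j)f_j\|>m_j/2.$$
Eventually $v_j>v_0$, so $f_j'=e^{-\mu_jv_0}U_{B_j}(v_0)f_j$ satisfies $V_j(f_j')>m_j/2$. By (8), all $f_j'$ lie within $1/16$ of a fixed compact set. Along a subsequence we therefore have $\|f_i'-f_j'\|\le1/4$. Then $V_j(f_i')\ge m_j/4$, and hence $V(f_i')\ge1/4$.

The kernel of $V$ is closed and invariant, so it cannot contain all the generators of $\mathcal W$. Thus $M=\max_{\mathcal E}V(Y_0)>0$.

**Step 4: Equality on almost every path.** Fix a maximizing pair $(A,x)$. By Hahn–Banach, choose $\ell\in\mathcal X^*$ with $\ell(Y_0)=M$ and $|\ell|\le V$ on $\mathcal W$. By (14),
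$$\ell\big(U_{B^{0,v}}(v)\,Y_{-S_v}\big)\le Me^{\lambda v-\nu S_v}. \tag{15}$$
Both sides have mean $M$, the left side by (13). Hence, almost surely, equality holds in (15) for all rational $v>0$.

**Step 5: Freezing the signal.** Choose $0<\delta_j\le1/j$ such that
$$\int_0^1\|A(-s-a)-A(-s)\|\,ds\le j^{-2}\qquad(0\le a\le\delta_j).$$
Put $S'_u=S_{1/j+u}-S_{1/j}$. The event $S'_j\le\delta_j$ has positive probability. On this event, the inequality
$$\int_0^j\|A(-s-S'_u)-A(-s)\|\,du\le2/j$$
holds for a set of $s\in(0,1)$ of measure at least $1/2$. The variable $S_{1/j}$ is independent of $S'$ and has a positive density, so it lies in that set with positive probability.

For each $j$, select one such path $S^{(j)}$ on which the equalities of Step 4 hold, and put $s_j=S^{(j)}_{1/j}$. Along a subsequence, $s_j\to s$ and $A(-s_j)\to A_0\in\mathcal A$. For each $v>0$, we then have $S^{(j)}_v\to s$, and the corresponding signals $B^{0,v}$ converge to the constant $A_0$ in $L^1(0,v)$. With $Y=Y_{-s}$, we conclude that
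$$\ell(U_{A_0}(v)Y)=Me^{-\nu s}e^{\lambda v}$$
for rational $v>0$, and for all $v\ge0$ by continuity.

**Step 6: The eigenvalue.** Put
$$\tilde Y_z=\int_0^\infty e^{-zv}Y(v+\cdot)\,dv,\qquad \tilde g_z=\int_0^\infty e^{-zv}g_\beta(v+\cdot)\,dv.$$
Both are holomorphic on $\operatorname{Re}z>0$ in the supremum norm. Taking Laplace transforms in (8) gives, for large $z$,
$$\frac{Me^{-\nu s}}{z-\lambda}=\ell\Big(\tilde Y_z+\tilde g_z\,A_0(I-z^{-\beta}A_0)^{-1}\tilde Y_z(0)\Big).$$
This identity extends meromorphically to $\operatorname{Re}z>0$. The left side has a pole at $\lambda$, so $\lambda^\beta=\Lambda$ is an eigenvalue of $A_0$. ∎

## D Proof of Theorem 3

By Theorem 1, $h_\beta$ increases to a limit $h_0\in(0,\infty]$ as $\beta\downarrow0$. We prove that $h_0=h_*$.

### D.1 Separation of Scales

Scalar convolution and averaging operators act entrywise on matrix-valued functions, and $\mathbf Q_h$ acts columnwise. Let $q_h=\mathbf Q_hI$ be the response to the constant identity matrix.

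Let $\Pi_h$ average over the dyadic intervals whose length lies in $(\tau_h/2,\tau_h]$, and let $\Pi_0$ be the identity. These averages are nested.

Suppose that $h$ is bounded, that $\eta$ is bounded above and away from zero, and that $N_\beta\le M$ on $[0,h+\eta]$. Let $J=K_{h+\eta}-K_h$. As $\beta\to0$, the following estimates hold uniformly in the signal and in $\|u\|_\infty\le1$:
$$\Pi_hJu=Ju+o(1),\qquad J\Pi_hu=Ju+o(1),\qquad \mathbf Q_hJu=q_h\,Ju+o(1). \tag{16}$$
They are exact for $h=0$. For $h>0$, the kernel of $J$ on $r>0$ is
$$\frac1{\Gamma(\beta)}\int_{1/\tau_{h+\eta}}^{1/\tau_h}r^\beta e^{-ar}\,da.$$
Each function $r^\beta e^{-ar}$ is unimodal, with maximum at most $a^{-\beta}$. The variation of the kernel, meaning the $L^1$ norm of its derivative, is therefore at most
$$\frac{2h}{\Gamma(\beta)(1-\beta)\tau_h}=O(\beta/\tau_h).$$
So $Ju$ is $O(\beta/\tau_h)$-Lipschitz, which proves the first estimate. Averaging a translate of the kernel over the dyadic intervals changes it by $O(\beta)$ in $L^1$, which proves the second.

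For multiplication by a bounded scalar Lipschitz function $\phi$, we have
$$\|[\phi,K_h]\|\le\operatorname{Lip}(\phi)\,\beta h\tau_h,\qquad[\phi,\mathbf Q_h]=\mathbf Q_h[\phi,K_h]\mathbf Q_h. \tag{17}$$
Applying this to each coordinate of $Ju$ proves the third estimate.

### D.2 The Inequality $h_*\ge h_0$

Fix $0<\bar h<h_0$. By Theorem 1 and Lemma 3, there is an $M$ such that $N_\beta\le M$ on $[0,\bar h]$ for all small $\beta$.

For $0<h\le\bar h$, define a set $\mathcal L_h$ of matrices as follows. We have $Q\in\mathcal L_h$ if one can choose, for each small $\beta$, a signal and a dyadic length $l=o(\tau_h)$ such that the averages of $q_h$ over dyadic intervals of length $l$ converge uniformly to $Q$. Put $\mathcal L_0=\mathcal A$, realized by constant signals. In every case $\|Q\|\le M$ and $\Pi_hq_h\to Q$ uniformly.

**Invariance under the flow.** Let $Q\in\mathcal L_h$, $0<\eta<1/M$ and $h+\eta\le\bar h$. Put $u=Jq_{h+\eta}$. Equations (9) and (16) give, in turn,
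$$q_{h+\eta}=q_h(I+u)+o(1),\qquad \Pi_hq_{h+\eta}=Q(I+u)+o(1),\qquad u=\eta Q+QJu+o(1).$$
Since $\|QJ\|\le\eta M<1$, the last relation forces $u\to\eta R_\eta(Q)$. Hence $\Pi_hq_{h+\eta}\to R_\eta(Q)$. As $\tau_h=o(\tau_{h+\eta})$, we get $R_\eta(Q)\in\mathcal L_{h+\eta}$. Longer steps follow by composition.

**Convexity.** Let $Q^1,Q^2\in\mathcal L_h$, with $h>0$, be realized by signals $A^1,A^2$ and lengths $l^1,l^2$. Choose a dyadic $l=o(\tau_h)$ with $\max(l^1,l^2,\beta\tau_h)=o(l)$. On each dyadic interval of length $l$, let $A=A^1$ on the first fraction $\vartheta$ and $A=A^2$ on the rest.

If $\phi$ is supported where $A=A^i$, the equation $q_h=A(I+K_hq_h)$ gives
$$\phi\,(q_h-q_h^i)=\mathbf Q_h[\phi,K_h](q_h-q_h^i).$$
Use cutoffs with $\operatorname{Lip}(\phi)=(\beta\tau_hl)^{-1/2}$. By (17), $q_h=q_h^i+o(1)$ on the part assigned to $A^i$, except on a vanishing fraction of each interval. Thus $\vartheta Q^1+(1-\vartheta)Q^2\in\mathcal L_h$.

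Minimality in Definition 3 now gives $\mathcal Q_h\subset\mathcal L_h$ for $h\le\bar h$. These sets are bounded by $M$, so $h_*\ge\bar h$.

### D.3 The Inequality $h_0\ge h_*$

Suppose instead that $h_0<\bar h<h_*$. Let $C_0$ bound $\mathcal Q_h$ for $h\le\bar h$, and set
$$C_1=Le^{(C_0+1)\bar h}+1,\qquad M=Le^{C_1\bar h}+2.$$
By Lemma 3, for each $\beta$ there is a first value $h(\beta)<\bar h$ at which $N_\beta=M$. Since $N_\beta(h)\le L/(1-hL)$ for $h<1/L$, we have $h(\beta)\ge1/L-1/M$.

Fix a large integer $m$ and put $\eta=h(\beta)/m$. A subscript $i$ now refers to the level $i\eta$, and $J_i=K_{i+1}-K_i$. For an arbitrary signal, define the functions of time
$$a_i=\Pi_iq_i,\qquad d_i=a_i-\Pi_{i+1}a_i,\qquad e_i=\operatorname{dist}(a_i,\mathcal Q_{i\eta}).$$
Constants in $O(\cdot)$ do not depend on $m$, $\beta$ or the signal. Terms $o(1)$ vanish as $\beta\to0$ with $m$ fixed, uniformly in time and in the signal.

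**One Riccati step.** By (9), $\mathbf Q_{i+1}-\mathbf Q_i=O(\eta)$. Together with (16), this gives
$$\mathbf Q_{i+1}=\mathbf Q_i+q_iJ_i\mathbf Q_i+O(\eta^2)+o(1), \tag{18}$$
$$q_{i+1}=q_i+q_iJ_ia_i+O(\eta^2)+o(1). \tag{19}$$
Apply $\Pi_i$ and then $\Pi_{i+1}$ to (19). Since $J_ia_i=\Pi_iJ_ia_i+o(1)$, we obtain
$$a_{i+1}=\Pi_{i+1}(a_i+a_iJ_ia_i)+O(\eta^2)+o(1).$$
The probability kernel of $J_i/\eta$ has mean $o(\tau_{(i+1)\eta})$. Subtracting a lag with this law from a uniform point of an interval at level $i+1$ changes the law of that point by $o(1)$ in total variation. Comparing both $J_ia_i/\eta$ and $a_i$ with the mean of $a_i$ on that interval gives
$$\Pi_{i+1}\|J_ia_i-\eta a_i\|\le2\eta\,\Pi_{i+1}\|d_i\|+o(1).$$
For $Q\in\mathcal Q_{i\eta}$, the matrix $R_\eta(Q)=Q+\eta Q^2+O(\eta^2)$ belongs to $\mathcal Q_{(i+1)\eta}$. Distance to a convex set is a convex function, so Jensen's inequality gives
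$$e_{i+1}\le(1+O(\eta))\,\Pi_{i+1}e_i+O(\eta)\,\Pi_{i+1}\|d_i\|+O(\eta^2)+o(1). \tag{20}$$

**Summing the fluctuations.** We have $a_{i+1}=\Pi_{i+1}a_i+O(\eta)$. In the Frobenius norm, this gives
$$\Pi_{i+1}\|d_i\|_F^2=\Pi_{i+1}\|a_i\|_F^2-\|a_{i+1}\|_F^2+O(\eta).$$
Telescoping gives $\sum_{i<j}\Pi_j\|d_i\|_F^2=O(1)$ for every $j\le m$. Since $e_0=0$, iterating (20) and applying Cauchy–Schwarz yields
$$e_j\le O(\eta)\sum_{i<j}\Pi_j\|d_i\|+O(\eta)+o(1)=O(m^{-1/2})+o(1).$$

**Closing the estimate.** Take $m$ large and then $\beta$ small. Then $\|a_i\|_\infty\le C_0+1$ for all $i$. The discrete Grönwall inequality applied to (19) gives $\|q_i\|_\infty\le C_1$. Applied to (18), it then gives $\|\mathbf Q_m\|\le M-1$ for every signal. This contradicts $N_\beta(h(\beta))=M$. ∎

## E Proofs for the Case Studies

### E.1 Proposition 1

**Upper bound.** We use the classical small-gain argument (Zames 1966). The Jacobians of $\sigma$ are symmetric and lie between $0$ and $I$. After conjugation by $\hat W^{1/2}$, every matrix in $\mathcal A$ acts as
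$$(\zeta_1,\zeta_2)\mapsto\big(\zeta_2,\ -(c+\tfrac\omega2)\zeta_1-a\zeta_2-\tfrac\omega2E\zeta_1\big),\qquad E=E^\top,\quad\|E\|_2\le1.$$
In particular, its eigenvalues solve $s^2+as+k=0$ with $k\in[c,c+\omega]$.

Let $\mu>0$, and suppose that $|p(z^\beta)|>\omega/2$ on $\operatorname{Re}z\ge\mu$. The system with $E=0$ has a bounded transfer function there. The feedback loop through $E$ has gain at most $\sup\omega/(2|p(z^\beta)|)<1$.

By Plancherel's theorem, $y=e^{-\mu t}|\xi|$ is bounded in $L^2(0,\infty)$, uniformly over solutions of (5) with $\xi_0=0$ and $\|w\|_\infty\le1$. Iterating (5) gives
$$y\le L^m(e^{-\mu t}g_{m\beta})*y+C_m.$$
This kernel lies in $L^2$ once $m\beta>1/2$. Hence $y$ is uniformly bounded, and $\lambda_\beta\le\mu$.

**Lower bound.** If the maximum in the statement is positive, it is attained at some $z$ with $|p(z^\beta)|=\omega/2$. Identify two feature coordinates with $\mathbb C$. The vectors $e^{zt}$ and $-\frac2\omega p(z^\beta)e^{zt}$ have equal length. So a reflection $I-2u(t)u(t)^\top$, continuous in $t$, maps the first to the second.

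The projection onto the unit ball has Jacobians tending to $I-uu^\top$ just outside the boundary point $u$. Since $\hat W$ is invertible, using $I-u(t)u(t)^\top$ at every node defines a signal.

Choose $\varphi\ne0$ with $\hat W\varphi=\varphi$. Then $\xi=(\varphi\otimes e^{zt},\ \varphi\otimes z^\beta e^{zt})$ solves $\xi=g_\beta*(A\xi)$ on $\mathbb R$. Therefore $I-K_hA$ has a nontrivial kernel at $h=(\operatorname{Re}z)^{-\beta}$. Lemma 3 gives $\lambda_\beta\ge\operatorname{Re}z$.

**Critical order.** Let $a=0$. As $z$ ranges over the right half-plane, $z^{2\beta}$ fills the sector $|\arg|<\pi\beta$. This sector meets the disc with center $-(c+\omega/2)$ and radius $\omega/2$ exactly when $\beta>\beta_c$.

If $\beta<\beta_c$, compactness gives $|p(z^\beta-\kappa)|>\omega/2$ on $\operatorname{Re}z\ge0$ for small $\kappa>0$. The upper bound, applied to $F+\kappa\,\mathrm{id}$, shows that this field has growth rate zero. By Corollary 1(a), $F$ is depth-robust. ∎

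### E.2 Proposition 2

We use a complex variant of a classical space of nilpotent matrices (see Mathes, Omladič and Radjavi 1991). On $\mathbb C^3=\mathbb R^6$, with matrix units $E_{jk}$, put
$$N_1=E_{12}+E_{23},\qquad N_2=i(E_{21}-E_{32}).$$
Every real combination $N$ of these matrices satisfies $N^3=0$. Also $N_1^2=E_{13}$ and $N_2^2=E_{31}$.

Let $P$ be a smooth periodic curve in their real span that passes through each of $\pm N_1,\pm N_2$ with zero derivative. Define
$$F(x)=P\big(\epsilon\log(1+|x|_2^2)\big)\,x-x/4.$$
Then $DF=P-I/4+O(\epsilon)$ uniformly, which gives the eigenvalue claim for small $\epsilon$. Moreover, $\mathcal A$ contains the four matrices $\pm N_j-I/4$ exactly.

For $N=\pm N_j$, the Riccati flow from $N-I/4$ exists for all positive times, and
$$R_1(N-I/4)=-\tfrac15I+\tfrac{16}{25}N+\tfrac{64}{125}N^2.$$
The mean of these four matrices is $-\frac15I+\frac{32}{125}(E_{13}+E_{31})$. It belongs to $\mathcal Q_1$ and has the eigenvalue $7/125$. Hence $h_*\le1+125/7<19$, and Theorem 3 completes the proof. ∎
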